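# Sample Complexity of a Private PCA Algorithm using Integration by Parts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A principal subspace can be released with differential privacy by sampling it from a matrix Bingham distribution. Wei et al. [1] stated an asymptotic formula for the number of samples this method needs with any number of principal components. Their derivation goes through hypergeometric functions of matrix argument and random matrix theory. We give a complete proof that consists of one Laplacian computation and two integrations by parts. It yields an error bound valid for every dimension, rank, spectrum and utility level. The asymptotic regime in [1] is described informally, and the formula is false under its broadest reading. Our bound shows that the formula is asymptotically necessary and sufficient under two explicit conditions, neither of which can be dropped.**

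## I. Introduction

The leading principal components of a data set are among its most useful summaries, but publishing them can reveal information about the individuals in it. Differential privacy [2] limits this risk by randomizing the output. For Principal Component Analysis (PCA), Chaudhuri, Sarwate and Sinha [3] used the exponential mechanism [4] to draw a random $k$-dimensional subspace of $\mathbb R^d$. They bounded the number of samples needed for a useful output when $k=1$.

For general $k$, Wei, Sarwate, Corander, Hero and Tarokh gave a closed-form sample complexity as the main result of [1]. They write the failure probability as an oscillatory integral of a matrix hypergeometric function, replace that function by a Gaussian approximation, and solve for the sample size. The proofs are omitted in [1], and we know of no complete published proof. The approximation is derived in [5] from zonal polynomial moments and an appeal to a central limit theorem for the Jacobi ensemble, without an error bound. Bagyan and Richards [6] bound the remainder of the zonal series. Yun and Dudeja [7] find the limiting utility of the algorithm for fixed $k$ using spherical integrals.

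In this paper we work directly with the utility, which after centering is an eigenfunction of the Laplacian on the Grassmannian. Meckes [8] showed by Stein's method that an eigenfunction is nearly Gaussian if its squared gradient is nearly constant, and our proof rests on her principle. Controlling the squared gradient through the action of the generator is familiar from fourth moment theorems [9], [10]. Integrating by parts under a tilted Haar measure is the Schwinger–Dyson method, as in [11]. What we add is an explicit solution of the Poisson equation for the squared gradient, which controls it under the Bingham distribution itself. The normalization constant is never needed. The only outside tools are Green's formula and the elementary bounds for Stein's equation.

The statement of [1, Cor. 1] requires interpretation, since it specifies no error term and no rate at which the eigenvalues must approach each other. If no rate is imposed, the stated sample size is in general neither necessary nor sufficient (Section IV). We therefore prove the formula with an error term that holds for all parameters (Theorem 1), and read off the asymptotic statement from it (Corollary 1).

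## II. The Algorithm and Its Sample Complexity

Let $A=XX'/n$ be the covariance matrix of $n$ data points in the unit ball of $\mathbb R^d$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $1\le k<d$. We assume $\omega:=\lambda_1-\lambda_d>0$, since otherwise all subspaces are equally good. For a privacy parameter $\epsilon>0$, the algorithm outputs a $d\times k$ matrix $U$ with $U'U=I_k$. Its density with respect to the uniform measure is proportional to $\exp\big(\tfrac{n\epsilon}{2}\operatorname{tr}(U'AU)\big)$.

Let $\phi_{\rm L}$ and $\phi_{\rm U}$ be the sums of the $k$ smallest and the $k$ largest eigenvalues. For $\tau\in[0,1]$ and $\eta\in(0,1)$, the output is *$(\tau,\eta)$-close* if $\mathbb P(\mathcal S_\tau)\le\eta$, where

$$\mathcal S_\tau=\{\operatorname{tr}(U'AU)<t\},\qquad t=\phi_{\rm L}+\tau(\phi_{\rm U}-\phi_{\rm L}).$$

As in [1], $A$ is held fixed and $n$ is treated as a real parameter. The *sample complexity* $n_*\in[0,\infty]$ is the infimum of the $n\ge0$ for which the output is $(\tau,\eta)$-close.

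With $\Phi$ the standard normal distribution function, put

$$\mu=\frac kd\operatorname{tr}A,\qquad \sigma^2=\frac{2k(d-k)}{d^2(d+2)(d-1)}\sum_{i<j}(\lambda_i-\lambda_j)^2,$$

$$x=\frac{t-\mu}{\sigma},\qquad z=\Phi^{-1}(\eta),\qquad \nu=\frac{2}{\epsilon\sigma}.$$

The constants of [1] are $g=\epsilon\sigma^2/2$ and $a=\sqrt2\,\sigma/(\phi_{\rm U}-\phi_{\rm L})$. The condition in [1, Cor. 1] is thus $n\ge n_0$, where

$$n_0=\frac1g\Big((\phi_{\rm U}-\phi_{\rm L})\big(\tau-a\operatorname{erf}^{-1}(2\eta-1)\big)-\mu+\phi_{\rm L}\Big)_+=\nu\,(x-z)_+ \tag{1}$$

and $y_+=\max(y,0)$. It is stated for the regime $\mathfrak D_2$, in which $d,k\to\infty$ and the eigenvalues approach each other.

Our errors are measured by $\delta=\omega/(d\sigma)$. Write $m=\min(k,d-k)$. Since $\sum_{i<j}(\lambda_i-\lambda_j)^2=d\sum_i(\lambda_i-\operatorname{tr}A/d)^2\ge d\omega^2/2$, every spectrum satisfies

$$\delta^2\le\frac{d+1}{k(d-k)}\le\frac3m. \tag{2}$$

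To standardize the utility, set

$$P=UU',\qquad B=\frac1\sigma\Big(A-\frac{\operatorname{tr}A}{d}I\Big),\qquad W=\operatorname{tr}(BP),\qquad \theta=\frac n\nu .$$

The matrix $B$ has trace zero and its extreme eigenvalues differ by $d\delta$. Also,

$$\|B\|_{\rm op}\le d\delta,\qquad \operatorname{tr}B^2=\frac{d(d+2)(d-1)}{2k(d-k)}. \tag{3}$$

The matrix $P$ lies in the Grassmannian of rank-$k$ orthogonal projections. Its law $\mathbb P_\theta$ has density proportional to $e^{\theta W}$ with respect to the invariant measure, and $\mathcal S_\tau=\{W<x\}$. We have

$$\frac{\mathrm d}{\mathrm d\theta}\mathbb P_\theta(W<x)=\operatorname{Cov}_\theta(\mathbf 1_{W<x},W)\le0,$$

so the output is $(\tau,\eta)$-close exactly when $n\ge n_*$.

Finally, $W$ is a nonconstant analytic function on a connected manifold. Hence its law has no atoms, and its support is an interval.

## III. Performance Analysis via Integration by Parts

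We first compute the Laplacians of $W$ and of its squared gradient. We then show that $W-\theta$ is nearly standard normal under $\mathbb P_\theta$. Solving for $\theta$ gives the sample complexity.

### A. Two Exact Identities

Give the Grassmannian the metric induced by the Frobenius norm, with gradient $\nabla$ and Laplacian $\Delta$. Its normalized volume is the invariant measure. Green's formula $\int G\,\Delta F=-\int\langle\nabla F,\nabla G\rangle$ holds for smooth $F$ and Lipschitz $G$. Replacing $G$ by $Ge^{\theta W}$ gives

$$-\mathbb E_\theta[G\,\Delta F]=\mathbb E_\theta\langle\nabla F,\ \nabla G+\theta G\,\nabla W\rangle. \tag{4}$$

**Lemma 1.** *Let $Y=|\nabla W|^2/d$. There is a smooth function $H$ such that*

$$\Delta W=-dW,\qquad \Delta H=-d\,(Y-1), \tag{5}$$

$$|\nabla Y|\le2\delta\,|\nabla W|,\qquad |\nabla H|\le3\delta\,|\nabla W|. \tag{6}$$

*Proof.* Fix $P$, put $Q=I-P$, and take orthonormal bases $(u_i)$ and $(v_j)$ of the ranges of $P$ and $Q$. Rotating $u_i$ toward $v_j$ with angular speed $1/\sqrt2$ gives a curve through $P$. Its velocity and acceleration at $P$ are, respectively,

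$$T_{ij}=(u_iv_j'+v_ju_i')/\sqrt2\qquad\text{and}\qquad v_jv_j'-u_iu_i'.$$

The $T_{ij}$ form an orthonormal basis of the tangent space, and the accelerations are orthogonal to that space. So $\Delta$ at $P$ is the sum of the second derivatives along these curves. Writing $[M,P]=MP-PM$, we obtain for every symmetric $M$

$$\Delta P=kQ-(d-k)P=kI-dP,$$

$$|\nabla\operatorname{tr}(MP)|^2=2\sum_{i,j}(u_i'Mv_j)^2=2\operatorname{tr}(MPMQ)=\|[M,P]\|_{\rm F}^2. \tag{7}$$

Let $\gamma=|\nabla W|^2=2\operatorname{tr}(BPBQ)$ and $R=\operatorname{tr}(B^2P)$. Then

$$\Delta W=-dW,\qquad \Delta (W^2)=2\gamma-2dW^2,\qquad \Delta R=k\operatorname{tr}B^2-dR. \tag{8}$$

The product rule gives

$$\Delta\gamma=2\operatorname{tr}\big(B(\Delta P)B(Q-P)\big)-4\sum_{i,j}\operatorname{tr}(BT_{ij}BT_{ij}).$$

We have $\operatorname{tr}(BPBP)=R-\gamma/2$ and $\operatorname{tr}(BQBQ)=\operatorname{tr}B^2-R-\gamma/2$, so the first trace equals $k\operatorname{tr}B^2+(d-2k)R-d\gamma$. Since $\operatorname{tr}(BQ)=-W$, the sum equals

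$$\sum_{i,j}\big((u_i'Bv_j)^2+(u_i'Bu_i)(v_j'Bv_j)\big)=\frac\gamma2-W^2 .$$

Therefore

$$\Delta\gamma=-2(d+1)\gamma+4W^2+2(d-2k)R+2k\operatorname{tr}B^2. \tag{9}$$

We cancel the terms in $W^2$ and $R$ by setting

$$H=\frac1\kappa\Big(\gamma+\frac2dW^2+\frac{2(d-2k)}{d}R\Big),\qquad \kappa=\frac{2(d+2)(d-1)}d\ge2d .$$

By (8), (9) and (3),

$$\Delta H=-\gamma+\frac{4k(d-k)}{\kappa d}\operatorname{tr}B^2=-\gamma+d .$$

This proves (5).

For (6), note that $\|[B,T]\|_{\rm F}\le d\delta\|T\|_{\rm F}$ for every $T$, as one sees in an eigenbasis of $B$. Differentiating $\gamma=\|[B,P]\|_{\rm F}^2$ therefore gives $|\nabla\gamma|\le2d\delta|\nabla W|$, which is the bound on $\nabla Y$. The identity $[B^2,P]=B[B,P]+[B,P]B$, together with (3) and (7), gives $|\nabla R|\le2d\delta|\nabla W|$. Moreover $|W|\le md\delta$, because $W=\operatorname{tr}(BP)=-\operatorname{tr}(BQ)$. Since $|d-2k|=d-2m$,

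$$|\nabla H|\le\frac{d\delta}{\kappa}\Big(2+\frac{4m}d+\frac{4(d-2m)}d\Big)|\nabla W|\le3\delta\,|\nabla W|.\qquad\blacksquare$$

### B. Approximating the Distribution of the Utility

We use the following standard fact [12, Lemmas 2.2 and 2.3]. For each $y\in\mathbb R$ there is a Lipschitz function $h$, smooth away from $y$, with $|h|\le1$, $|h'|\le1$ and

$$h'(s)-s\,h(s)=\mathbf 1_{s\le y}-\Phi(y)\qquad(s\ne y). \tag{10}$$

Below, $\|\cdot\|$ denotes the norm of $L^2(\mathbb P_\theta)$.

**Proposition 1.** *Let $\theta\ge0$, $Z=W-\theta$ and $\xi=6\delta(1+\theta)^2$. Then*

$$\sup_y|\mathbb P_\theta(Z\le y)-\Phi(y)|\le\xi. \tag{11}$$

*If $\delta(1+\theta)\le1/6$, then also $\|Z\|\le1+\xi$.*

*Proof.* We may assume $\rho:=\delta(1+\theta)\le1/6$, since otherwise $\xi>1$. Put $\alpha=\|Y-1\|$. Apply (4) with $F=H$ and $G=Y-1$, and divide by $d$. Lemma 1 and the Cauchy–Schwarz inequality give

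$$\alpha^2\le6\delta^2\,\mathbb E_\theta Y+3\delta\theta\,\mathbb E_\theta\big[Y|Y-1|\big]\le(6\delta^2+3\delta\theta\alpha)(1+\alpha).$$

If $\alpha\ge2\delta$, then $6\delta^2\le3\delta\alpha$, and so $\alpha\le3\rho(1+\alpha)\le3\rho+\alpha/2$. In either case $\alpha\le6\rho$, that is, $(1+\theta)\alpha\le\xi$.

Next apply (4) with $F=W$ and $G=h(Z)$. This gives $\mathbb E_\theta[Wh(Z)]=\mathbb E_\theta[Y(h'(Z)+\theta h(Z))]$, or equivalently

$$\mathbb E_\theta[Zh(Z)-h'(Z)]=\mathbb E_\theta\big[(Y-1)\big(h'(Z)+\theta h(Z)\big)\big]. \tag{12}$$

For $h$ as in (10), the right side is at most $(1+\theta)\alpha$ in absolute value. This proves (11). For $h(s)=s$, (12) gives $\|Z\|^2\le1+\alpha+\theta\alpha\|Z\|$. If $\|Z\|\ge1$, dividing by $\|Z\|$ yields $\|Z\|\le1+(1+\theta)\alpha\le1+\xi$. $\blacksquare$

### C. Sample Complexity for Any Number of Components

Proposition 1 says that $\mathbb P(\mathcal S_\tau)$ is close to $\Phi(x-\theta)$, which equals $\eta$ at $\theta=x-z$. This is formula (1). The main result bounds the error of this inversion.

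**Theorem 1.** *For each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, such that for all $d$, $k$, $A$, $\epsilon$ and $\tau$,*

$$\left|\frac{n_0+\nu}{n_*+\nu}-1\right|\le Cr,\qquad r=\delta+\frac{\epsilon n_0(\lambda_1-\lambda_d)}{2d}. \tag{13}$$

*The ratio is read as $0$ if $n_*=\infty$. In particular, a $(\tau,\eta)$-close output always requires*

$$n+\nu\ge\frac{n_0+\nu}{1+Cr},$$

*and if $Cr<1$ it is guaranteed by $n+\nu\ge(n_0+\nu)/(1-Cr)$.*

*Proof.* Let $q_\theta$ be the $\eta$-quantile of $Z$ under $\mathbb P_\theta$. The output is $(\tau,\eta)$-close exactly when $\theta+q_\theta\ge x$. We claim that, for some $K=K(\eta)\ge6$,

$$|q_\theta-z|\le K\delta(1+\theta)^2\qquad\text{whenever }\delta(1+\theta)\le1/6. \tag{14}$$

Let $\eta_0=\min(\eta,1-\eta)$. By (11), $|\Phi(q_\theta)-\eta|\le\xi$. If $\xi\le\eta_0/2$, then (14) follows because $\Phi^{-1}$ is Lipschitz on $[\eta_0/2,1-\eta_0/2]$. Suppose instead that $\xi>\eta_0/2$. Since $\mathbb P_\theta(|Z|\ge|q_\theta|)\ge\eta_0$, Chebyshev's inequality gives

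$$|q_\theta-z|\le(1+\xi)/\sqrt{\eta_0}+|z|.$$

This is at most $\xi$ times a constant depending on $\eta$, so (14) holds in this case too.

Now put $\theta_0=n_0/\nu=(x-z)_+$ and $\theta_*=n_*/\nu$. Write $w=1/(1+\theta)$, and define $w_0$ and $w_*$ in the same way. Then $r=\delta/w_0$, and the ratio in (13) is $w_*/w_0$. It therefore suffices to show that $|w_*-w_0|\le4K\delta$.

*Necessity.* Let $\theta\ge0$ satisfy $w>w_0+K\delta$. Then (14) applies, $\theta_0=x-z>0$, and

$$\theta_0-\theta=\frac{w-w_0}{ww_0}>\frac{K\delta}{w^2}\ge q_\theta-z .$$

So $\theta+q_\theta<x$, and the output is not close. Hence $w_*\le w_0+K\delta$.

*Sufficiency.* If $w_0\le4K\delta$, then $w_*\ge w_0-4K\delta$ trivially. Otherwise choose $\theta$ with $w=w_0-2K\delta$. Then $w>2K\delta$, so (14) applies. Also $w>w_0/2$, so

$$\theta-\theta_0=\frac{2K\delta}{ww_0}\ge\frac{K\delta}{w^2}\ge z-q_\theta .$$

Thus $\theta+q_\theta\ge x$, and the output is close. Hence $w_*\ge w_0-2K\delta$. $\blacksquare$

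**Corollary 1.** *Fix $\eta$ and let the other parameters vary with $d\to\infty$. Suppose that*

1. *$\min(k,d-k)\to\infty$, or more generally $\delta\to0$;*
2. *$\epsilon n_0(\lambda_1-\lambda_d)=o(d)$.*

*Then $n_*=n_0+o(n_0+\nu)$. If in addition $\eta<1/2$ and $t\ge\mu$, then $n_*/n_0\to1$.*

*Proof.* By (2) and the hypotheses, $r\to0$, so (13) gives the first claim. Under the additional assumptions, $n_0\ge|z|\nu$ with $z\neq0$ fixed, which gives the second. $\blacksquare$

This is [1, Cor. 1] with the regime $\mathfrak D_2$ made precise. In the example regime of [1], where $|\lambda_i-\lambda_j|\le1/d$, condition 2 holds whenever $n_0=o(d^2/\epsilon)$. The assumption $t\ge\mu$ says that the target is at least the mean utility of a uniformly random subspace.

## IV. Examples and Discussion

Replacing $A$ by $cA$ divides $n_0$, $n_*$ and $\nu$ by $c$. So $\omega\to0$ can always be arranged without changing the relative accuracy of (1), and the eigenvalue gaps have to be measured against the sample size, as in condition 2. The next two examples show that neither condition of Corollary 1 can be removed. Both use

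$$A=\operatorname{diag}(1/d,0,\dots,0),\qquad k\to\infty,$$

so both satisfy the informal description of $\mathfrak D_2$. Here $\mathcal S_\tau=\{P_{11}<\tau\}$. For $n=cd^2/\epsilon$, the entry $P_{11}$ has a tilted beta density proportional to

$$y^{k/2-1}(1-y)^{(d-k)/2-1}e^{cdy/2},\qquad0<y<1. \tag{15}$$

*Condition 2 is needed.* Let $k/d\to p\in(0,1)$, and fix $\tau\in(p,1)$ and $\eta$. By Laplace's method, (15) concentrates at the maximizer of the strictly concave function $p\log y+(1-p)\log(1-y)+cy$. The maximizer increases with $c$ and solves $c=(y-p)/(y(1-y))$. Also $\mu=k/d^2$ and $\sigma^2\sim2p(1-p)/d^3$. Hence

$$n_*\sim\frac{\tau-p}{\tau(1-\tau)}\,\frac{d^2}\epsilon,\qquad n_0\sim\frac{\tau-p}{p(1-p)}\,\frac{d^2}\epsilon .$$

For $p=1/4$, the ratio $n_0/n_*$ tends to $4/3$ when $\tau=1/2$ and to $12/25$ when $\tau=9/10$. So $n_0$ samples are not necessary in the first case and not sufficient in the second. In general,

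$$r\to r_\infty=\frac{\tau-p}{2p(1-p)},\qquad \frac{n_0}{n_*}\to1+2(1-p-\tau)\,r_\infty,\qquad \frac{\nu}{n_0}\to0 .$$

Taking $p=1/4$ and $\tau$ close to $p$ shows that the linear dependence on $r$ in (13) is optimal. It also shows that $o(d)$ in condition 2 cannot be replaced by any fixed positive multiple of $d$. The condition is a real restriction on the formula: for $\tau\ge k/d$ in this example, it says that $\tau-k/d\to0$.

*Condition 1 cannot be replaced by $k\to\infty$.* Let $k=d-1$ and $\eta=\Phi(-3)$, and choose $\tau$ so that $x=-3$. Then $n_0=0$, so condition 2 holds. By (15), $d(1-P_{11})$ converges in law to $\chi_1^2/(1+c)$, and $\sigma\sim\sqrt2/d^2$. For $c=1/2$ this gives

$$\mathbb P(\mathcal S_\tau)\to\mathbb P\big(\chi_1^2>\tfrac32(1+3\sqrt2)\big)>\mathbb P(\chi_1^2>9)=2\eta .$$

So $n_*\ge d^2/(2\epsilon)$ for large $d$, whereas $n_0+\nu\sim\sqrt2\,d^2/\epsilon$. The conclusion of Corollary 1 fails.

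The two intermediate approximations of [1] were not used above, but they follow from the same identities. The error-function expression in [1, Prop. 2] equals $\Phi(x-\theta)-\Phi(x_0-\theta)$, where $x_0$ is the value of $x$ at $\tau=0$. Since $\mathcal S_0$ is empty, (11) shows that this expression is within $12\delta(1+\theta)^2$ of $\mathbb P(\mathcal S_\tau)$ for every $\tau$.

For the normalization constant, take $G=1$ in (4), first with $F=W$ and then with $F=H$:

$$\mathbb E_\theta W=\theta\,\mathbb E_\theta Y,\qquad|\mathbb E_\theta Y-1|\le3\delta\theta\,\mathbb E_\theta Y .$$

Thus $|\mathbb E_\theta W-\theta|\le6\delta\theta^2$ whenever $\delta\theta\le1/6$. Now $\mathbb E_\theta W$ is the derivative of $\log\mathbb E_0e^{\theta W}$, and ${}_1F_1(k/2,d/2,A)=\mathbb E_0e^{\mu+\sigma W}$. Integrating over $[0,\sigma]$ and using $\sigma^2\le\omega^2/4$ gives

$$\Big|\log{}_1F_1\Big(\frac k2,\frac d2,A\Big)-\mu-\frac{\sigma^2}2\Big|\le2\delta\sigma^3\le\frac{\omega^3}{2d}\qquad(\omega\le d/6).$$

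This is [1, Lemma 1], with an error bound that is uniform in $k$.

## V. Conclusion

We proved the sample complexity formula of [1] from an explicit Poisson equation on the Grassmannian, without Fourier inversion, zonal polynomials or limit theorems for random matrices. The relative error is at most a constant times $\min(k,d-k)^{-1/2}+\epsilon n_0(\lambda_1-\lambda_d)/d$. The formula is asymptotically exact when both terms vanish, and it can fail when either one does not.
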